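# The Best Convex Uncertainty Set at Small Tolerance and an Affine Isoperimetric Inequality for Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case violation of a sampled convex program is controlled by a uniform lower bound of tail probability, which depends on the shape of the uncertainty set $\mathcal U\subset\mathbb R^d$, $d\ge2$. We ask which shape of given volume has the largest such bound under uniform sampling. Among convex bodies, the ball is the unique answer for $L$-Lipschitz constraints whenever the tolerance is at most $\frac13L\,\mathrm{Vol}(\mathcal U)^{1/d}$. This follows from a new affine isoperimetric inequality for the depth of caps of fixed volume, valid when the corresponding cap of the unit ball has depth at most $(d+3)/(d(d+1))$. The same method shows that, among convex bodies of given volume, the ball uniquely minimizes the mean width that the convex hull of $N$ uniform points is expected to miss, for all $N\ge N_0(d)$. No smoothness or symmetry is assumed. For larger tolerances and nonconvex sets, we prove only that the ball is optimal within a factor of two.

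**Key words.** Sampled Convex Programs, Worst-Case Violation, Uniform Lower Bound, Affine Isoperimetric Inequality, Ulam Floating Body, Random Polytopes.

## 1 Introduction

An uncertain convex program has constraints $f(\boldsymbol x,u)\le0$, convex in $\boldsymbol x$, with a parameter $u$ known only to lie in a set $\mathcal U$. The robust convex program imposes all of them and is often intractable. The sampled convex program imposes only those indexed by $N$ independent random points of $\mathcal U$. Calafiore and Campi [2] bounded the probability that its solution $\hat{\boldsymbol x}_N$ violates a new constraint.

Kanamori and Takeda [7] studied the size of the violation, $\max_{u\in\mathcal U}f(\hat{\boldsymbol x}_N,u)$. Their tool is a *uniform lower bound of tail probability*, a lower bound $q(\delta)$ on the probability that a sample comes within $\delta$ of this maximum. Their a-priori and a-posteriori sample sizes are proportional to $1/q(\delta)$, up to logarithmic factors. They computed such a bound for star-shaped sets, and a tighter one, $q_1$, for the ball and its intersections with coordinate half-spaces. Later work extended the tool to metric spaces [9] and refined the bounds on optimal values [14].

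In these works the set $\mathcal U$ is given. Here we compare different sets. If a Lipschitz constraint attains its maximum at a corner, few samples come close to that maximum. This suggests an isoperimetric question: *among convex sets of given volume, is $q_1$ the largest uniform lower bound that any set can have?* Geometrically, we seek the set that maximizes the least volume it shares with a ball of radius $\delta$ centered at one of its points.

The limit $\delta\to0$ is understood. For a smooth set, the first shape-dependent term of this volume is the mean curvature [1]. Pankrashkin and Popoff [10] proved that the ball uniquely minimizes the maximal mean curvature among smooth star-shaped sets of given volume. This answers the question for each such set when $\delta$ is below a threshold depending on the set. For a fixed radius, Bucur and Fragalà [1] showed that balls are essentially the only sets for which the shared volume is constant along the boundary. Riesz's rearrangement inequality controls its average over the set, but loses a factor tending to two as $\delta\to0$. To our knowledge, no sharp comparison at a fixed radius was known.

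We answer the question affirmatively for all convex bodies on an explicit range of $\delta$. The main step is an affine inequality for the depth of small caps. Its limiting case is the classical affine isoperimetric inequality, which is also an ingredient of the proof. The other ingredient is the family of Ulam floating bodies [6], whose curvature is governed by a formula of Dupin [3]. These bodies convert the volumes of caps, which are nonlocal data, into curvature.

The method also applies to random polytopes. Among convex bodies of given volume, the ball minimizes the expected volume [4] and the expected mean width [5] of the convex hull of $N$ uniform points. In particular, the ball is the *worst* body for the missed volume. We show that it is the *best* body for the missed mean width once $N\ge N_0(d)$. For a fixed smooth body and $N\to\infty$, this comparison follows from the asymptotic formula of Schneider and Wieacker [13]. Our threshold does not depend on the body.

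Section 2 states the cap inequality and derives the optimality of the ball from it. Section 3 proves the inequality. Section 4 treats linear constraints, large tolerances and nonconvex sets. Section 5 gives a numerical example, and Section 6 lists what remains open.

## 2 Optimal Uniform Lower Bound for Convex Uncertainty Sets

Let $d\ge2$. We write $\mathcal B$ for the unit ball, $\omega_d$ for its volume, and $\sigma$ for the uniform probability measure on the unit sphere. The letter $n$ always denotes a unit vector. Let $P$ be the uniform distribution on $\mathcal U$, and let $h(n)=\max_{u\in\mathcal U}n^\top u$.

Except in Section 4.2, $\mathcal U$ is a convex body, that is, a compact convex set with nonempty interior. We normalize by
$$\mathrm{Vol}(\mathcal U)=\omega_d,\qquad L=1,$$
where $L$ is the Lipschitz constant of $f(\boldsymbol x,\cdot)$. In general, $\delta$ is to be replaced by $\delta/(L\,r_{\mathcal U})$, where $r_{\mathcal U}=(\mathrm{Vol}(\mathcal U)/\omega_d)^{1/d}$.

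**Definition 2.1.** The *optimal uniform lower bound* of $\mathcal U$ is
$$q_{\mathcal U}(\delta)=\inf_g P\Big\{u:\max_{v\in\mathcal U}g(v)-\delta<g(u)\Big\},$$
where $g$ ranges over the $1$-Lipschitz functions on $\mathcal U$. The infimum over convex $1$-Lipschitz functions is denoted by $q^{c}_{\mathcal U}(\delta)$.

Here $g$ stands for $f(\boldsymbol x,\cdot)$. The convex class covers linearly perturbed constraints and the associated regret functions.

**Lemma 2.2.** *Both infima are attained, and*
$$q_{\mathcal U}(\delta)=\min_{y\in\mathcal U}P\{\|u-y\|<\delta\},\qquad q^c_{\mathcal U}(\delta)=\min_{n}P\{h(n)-n^\top u<\delta\}.$$

*Proof.* The minima exist by continuity. The functions $-\|u-y\|$ and $n^\top u$ give the inequalities "$\le$".

Conversely, let $y$ maximize $g$. The inequality $g(y)-g(u)\le\|u-y\|$ gives the first formula, as in [7]. If $g$ is convex, extend it to a convex $1$-Lipschitz function on $\mathbb R^d$, and take a subgradient $\xi$ at $y$. Then $\|\xi\|\le1$, and
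$$\xi^\top(u-y)\le g(u)-g(y)\le0\qquad(u\in\mathcal U).$$
If $\xi=0$, then $g$ is constant on $\mathcal U$. Otherwise $n=\xi/\|\xi\|$ satisfies $h(n)=n^\top y$ and $g(y)-g(u)\le h(n)-n^\top u$. ∎

For the ball, the first minimum is attained on the boundary, and $q_{\mathcal B}$ is the function $q_1$ of [7, Lemma 4.3]. The second minimum is $q_{\mathcal B}^c(\delta)=s(\delta)$ for $\delta\le2$, where
$$a(t)=\frac{\omega_{d-1}}{\omega_d}(2t-t^2)^{(d-1)/2},\qquad s(t)=\int_0^ta(z)\,dz\qquad(0\le t\le2).$$
For $0<t<2$, define the *depth* $D(n,t)$ by
$$P\{h(n)-n^\top u\le D(n,t)\}=s(t).$$
Thus the cap of $\mathcal U$ of depth $D(n,t)$ in direction $n$ has the same volume as a cap of $\mathcal B$ of depth $t$. Put
$$T_d=\frac{d+3}{d(d+1)}.$$

**Theorem 2.3.** *Let $\mathcal U$ be a convex body of volume $\omega_d$, and let $0<T\le T_d$. Then*
$$\int D(n,T)^{-d}\,d\sigma(n)\le T^{-d}.\tag{1}$$
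*Equality holds if and only if $\mathcal U$ is an ellipsoid.*

The proof is given in Section 3. The left-hand side of (1) is invariant under volume-preserving affine maps. For a centered ellipsoid we have
$$D(n,t)=t\,h(n),\qquad \int h^{-d}\,d\sigma=1.\tag{2}$$
If $\mathcal U$ is smooth with positive curvature, then $D(n,T)/T$ tends, as $T\to0$, to the $(d+1)$-th root of the Gauss curvature at the point with normal $n$. In this limit, (1) becomes the classical affine isoperimetric inequality.

Our question is answered by the following theorem.

**Theorem 2.4.** *Let $\mathcal U$ be a convex body of volume $\omega_d$ that is not a ball. Then*
$$\begin{aligned}&(i)\quad q^c_{\mathcal U}(\delta)<s(\delta)&&\text{for }0<\delta\le T_d,\\&(ii)\quad q_{\mathcal U}(\delta)<q_1(\delta)&&\text{for }0<\delta\le\sqrt{2T_d}.\end{aligned}$$

*Proof.* Fix $T\in(0,T_d]$. Suppose that $D(n,T)\le T$ for all $n$. Then equality holds in (1), so $\mathcal U$ is an ellipsoid and $D(\cdot,T)\equiv T$. By (2), $\mathcal U$ is a ball, which is excluded. Hence some $n$ satisfies $D(n,T)>T$, that is,
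$$P\{h(n)-n^\top u<T\}<s(T).\tag{3}$$
Taking $T=\delta$ proves (i).

For (ii), take $T=\delta^2/2$. Choose $y\in\mathcal U$ with $n^\top y=h(n)$, and put
$$\ell(u)=n^\top(y-u),\qquad E=\{u\in\mathbb R^d:\|u-y\|<\delta,\ \ell(u)\ge T\}.$$
The unit ball centered at $y-n$ is $\mathcal B'=\{u:\|u-y\|^2\le2\ell(u)\}$. Its intersection with $\{\|u-y\|<\delta\}$ is the disjoint union of $\mathcal B'\cap\{\ell<T\}$ and $E$. This is the decomposition used in [7, Lemma 3.1], and it gives $q_1(\delta)=s(T)+\mathrm{Vol}(E)/\omega_d$. By (3),
$$q_{\mathcal U}(\delta)\le P\{\|u-y\|<\delta\}\le P\{\ell<T\}+\frac{\mathrm{Vol}(E)}{\omega_d}<q_1(\delta).\qquad∎$$

Since $T_d>1/d$, $\omega_d\le(2\pi e/d)^{d/2}$ and $\pi e<9$, we have $r_{\mathcal U}\sqrt{2T_d}>\frac13\mathrm{Vol}(\mathcal U)^{1/d}$. Without normalization, (ii) therefore covers every $\delta\le\frac13L\,\mathrm{Vol}(\mathcal U)^{1/d}$.

We now turn to a-posteriori assessment. The rule of [7, Theorem 2.6] draws $M$ new samples $\tilde u_i$ and asserts that $\max_{\mathcal U}g<\max_ig(\tilde u_i)+\delta$, where $g=f(\hat{\boldsymbol x}_N,\cdot)$.

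**Corollary 2.5.** *The largest failure probability of this rule over $1$-Lipschitz functions is $(1-q_{\mathcal U}(\delta))^M$. For every $M\ge1$ and $0<\delta\le\sqrt{2T_d}$, the ball is its unique minimizer among convex bodies of volume $\omega_d$. The same holds for convex $1$-Lipschitz functions, with $q^c_{\mathcal U}$ and $0<\delta\le T_d$.*

*Proof.* The rule fails exactly when all $M$ samples miss the set in Definition 2.1. Apply Lemma 2.2 and Theorem 2.4. ∎

## 3 Affine Inequality for Depth of Caps

### 3.1 Evaluation of Volume by Floating Bodies

We begin with the ball. For $0<t<2$, put
$$J(t)=\int_0^ts(z)\,dz,\qquad r(t)=1-t+\frac{J(t)}{s(t)},\qquad \kappa(t)=-r'(t)=\frac{a(t)J(t)}{s(t)^2}.$$
The number $r(t)$ is the distance from the origin to the centroid of a cap of $\mathcal B$ of depth $t$. It decreases from $r(0)=1$ to $r(2)=0$. We also put
$$\mu=-(r^d)'=d\,r^{d-1}\kappa,\qquad \kappa_0=\frac{d+1}{d+3}.$$

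**Lemma 3.1.** *We have $\kappa\le\kappa_0$, and hence $r(t)\ge1-\kappa_0t$. The function $1-s$ is log-concave, and $(1-s)/r$ is bounded on $(0,2)$.*

*Proof.* Let $g>0$ be differentiable on $(0,2)$ with $g^{1/\alpha}$ concave, where $\alpha>0$. Put $G(t)=\int_0^tg$. Then
$$Gg'\le\frac{\alpha}{\alpha+1}\,g^2.$$
This is trivial where $g'\le0$. Elsewhere it follows by bounding $g^{1/\alpha}$ by its tangent line at $t$ and integrating. The inequality says that $G^{1/(\alpha+1)}$ is concave.

Apply this to $g=a$ with $\alpha=(d-1)/2$, and then to $g=s$ with $\alpha=(d+1)/2$. We obtain $Ja\le\kappa_0s^2$, and also that $1-s(t)=s(2-t)$ is log-concave.

Finally, for $t\ge3/2$,
$$r(t)\ge r(t)s(t)=\int_t^2(z-1)a(z)\,dz\ge\tfrac12(1-s(t)).$$
For $t\le3/2$ we have $r(t)\ge r(3/2)>0$. ∎

Let $H(n,t)=\mathcal U\cap\{u:h(n)-n^\top u=D(n,t)\}$ be the base of the cap, and define
$$\rho(n,t)=\partial_tD(n,t)=\frac{\omega_d\,a(t)}{\mathrm{Vol}_{d-1}H(n,t)},\qquad \bar\rho(n,t)=\frac1{J(t)}\int_0^ts(z)\rho(n,z)\,dz.$$
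For the ball, $\rho\equiv1$.

The areas of parallel sections of $\mathcal U$ are bounded, and they are unimodal by Brunn's theorem. So $H(n,t)$ is at least as large as every parallel section on one of its two sides. This gives
$$\mathrm{diam}(\mathcal U)\,\mathrm{Vol}_{d-1}H(n,t)\ge\omega_d\min\{s(t),1-s(t)\}.$$
Consequently, uniformly in $n$,
$$|\log\rho(n,t)|\le C_{\mathcal U}\big(1+|\log(2t-t^2)|\big).\tag{4}$$

The *Ulam floating body* $K_t$ [6] is bounded by the centroids of the caps of probability $s(t)$. Its support function is
$$h_t(n)=h(n)-\frac1{s(t)}\int_0^ta(z)D(n,z)\,dz.\tag{5}$$
In particular, $K_t\to\mathcal U$ as $t\to0$. We write $F_t(n)$ for its curvature function, the determinant of $\nabla^2h_t(n)$ on $n^\perp$.

**Lemma 3.2.** *For $0<t<2$, the body $K_t$ is of class $C^2$ with positive curvature, and $F_t(n)$ is jointly continuous. Moreover,*
$$\partial_th_t(n)=-\kappa(t)\bar\rho(n,t),\qquad F_t(n)\ge r(t)^{d-1}\rho(n,t)^{-(d+1)}.\tag{6}$$

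*Proof.* The first formula follows by differentiating (5) and integrating by parts.

For the second, we recall a derivation of Dupin's formula. Let $\Phi(\xi,\tau)=\int(\xi^\top u-\tau)_+\,dP(u)$. Consider the open set of pairs $(\xi,\tau)$, $\xi\neq0$, whose hyperplane $\{\xi^\top u=\tau\}$ meets the interior of $\mathcal U$. On this set $\Phi$ is $C^2$, with
$$\nabla^2\Phi(\xi,\tau)=\frac1{\omega_d\|\xi\|}\int_{\mathcal U\cap\{\xi^\top u=\tau\}}\binom u{-1}\binom u{-1}^{\!\top}du;$$
see also [6, Section 2.4]. As in [11], the homogeneous extension of $h_t$ satisfies
$$s(t)h_t(\xi)=\min_\tau\{s(t)\tau+\Phi(\xi,\tau)\}.$$
The minimizing hyperplane cuts off probability $s(t)$, and $\partial_\tau^2\Phi>0$ there. By the implicit function theorem, $h_t$ is $C^2$ away from the origin. Its Hessian is the Schur complement
$$\nabla^2h_t(n)=\frac1{\omega_d\,s(t)}\int_{H(n,t)}(u-b)(u-b)^\top du,$$
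where $b$ is the centroid of $H(n,t)$. This matrix is positive definite on $n^\perp$ and continuous in $(n,t)$.

Among $(d-1)$-dimensional sets of given volume, balls minimize the determinant of the inertia matrix. Indeed, after a volume-preserving linear map the matrix is scalar, and a centered ball minimizes its trace. By scaling,
$$F_t(n)\ge c(d,t)\,\big(\mathrm{Vol}_{d-1}H(n,t)\big)^{d+1},$$
with equality when $\mathcal U=\mathcal B$. In that case $K_t=r(t)\mathcal B$ and $F_t=r(t)^{d-1}$. This determines $c(d,t)$ and gives (6). ∎

We use the classical affine isoperimetric inequality [12, Section 10.5]. It states that a $C^2$ convex body $K$ with positive curvature and curvature function $F$ satisfies
$$\Big(\int F^{d/(d+1)}\,d\sigma\Big)^{d+1}\le\Big(\frac{\mathrm{Vol}(K)}{\omega_d}\Big)^{d-1},\tag{7}$$
with equality exactly for ellipsoids.

**Lemma 3.3.** *For $0<t<2$,*
$$r(t)^d\Big(\int\rho(n,t)^{-d}d\sigma\Big)^{\frac{d+1}{d-1}}+\int_0^t\mu(z)\int\frac{\bar\rho(n,z)}{\rho(n,z)^{d+1}}\,d\sigma\,dz\le1.\tag{8}$$
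*If equality holds, then $K_t$ is an ellipsoid.*

*Proof.* Put $v(t)=\mathrm{Vol}(K_t)/\omega_d$, so that $v(0+)=1$. In terms of mixed area measures,
$$\mathrm{Vol}(K_t)-\mathrm{Vol}(K_z)=\frac1d\sum_{j=0}^{d-1}\int(h_t-h_z)\,dS(K_t[j],K_z[d-1-j]).$$
These measures are weakly continuous in the bodies [12, Section 5.1], and $\partial_th_t(n)$ is jointly continuous. Dividing by $t-z$ and letting $z\to t$ shows that $v$ is $C^1$. By (6),
$$-v'(t)=-d\int F_t\,\partial_th_t\,d\sigma\ge\mu(t)\int\frac{\bar\rho(n,t)}{\rho(n,t)^{d+1}}\,d\sigma.$$
Hence the second term of (8) is at most $1-v(t)$. By (6) and (7), the first term is at most $v(t)$. Equality in (8) forces equality in (7) for $K_t$. ∎

### 3.2 Estimation of Weighted Depth

Each term of (8) is log-convex in $\log\rho$. We can therefore pass to linear inequalities by Jensen's inequality, as in the duality theory of geometric programming. We then combine these inequalities over $t$ with positive multipliers, which come from the following equation.

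Let $0<T\le2$. Let $W$ be continuous on $[0,T]$ and positive on $[0,T)$, with $W/r$ bounded. Put $\gamma=(d-1)/(d+1)$, and consider
$$-rY'=W+\Theta,\qquad Y(T)=0,\qquad \Theta(t)=\gamma\,s(t)\int_t^T\frac{a(z)Y(z)}{s(z)^2}\,dz.\tag{9}$$
Since $a=s'$, we have $|\Theta(t)|\le\gamma(1-s(t))\sup_{[t,T]}|Y|$. By Lemma 3.1, the integrated form of (9) is a Volterra equation whose Picard iterates converge uniformly. Starting from zero, the iterates are nonnegative. The solution $Y$ is thus nonnegative, nonincreasing, continuous on $[0,T]$ and $C^1$ on $(0,T)$. It follows that
$$0\le\Theta\le\gamma(1-s)Y.\tag{10}$$
Note that $Y$ does not depend on $\mathcal U$.

**Lemma 3.4.** *Suppose that, on $(0,T)$,*

*(a) $(d-1)\kappa Y<W$, and*

*(b) $(W+Y)/r^d$ is bounded.*

*Then every convex body $\mathcal U$ of volume $\omega_d$ satisfies*
$$\int\Big(\int_0^TW(t)\rho(n,t)\,dt\Big)^{-d}d\sigma(n)\le\Big(\int_0^TW(t)\,dt\Big)^{-d},$$
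*with equality if and only if $\mathcal U$ is an ellipsoid.*

*Proof.* Define
$$\Lambda(n)=\frac{\int_0^TW\rho(n,\cdot)}{\int_0^TW},\qquad Z=\int\Lambda^{-d}d\sigma,\qquad w=\frac{\Lambda^{-d}}Z.$$
We must show that $Z\le1$. The function $\Lambda$ is bounded above because $\int_0^2\rho(n,t)\,dt\le\mathrm{diam}(\mathcal U)$, and it is bounded away from zero by (4). So $w$ is a probability density for $\sigma$ with bounded logarithm. Put
$$\lambda(t)=\int\log\big(\rho(n,t)\,w(n)^{1/d}\big)\,w\,d\sigma,\qquad \bar\lambda(t)=\frac1{J(t)}\int_0^ts(z)\lambda(z)\,dz.$$
By (4), $\lambda$ is integrable on $(0,2)$.

First we linearize (8). Jensen's inequality for $w\,d\sigma$ gives
$$\int\rho^{-d}d\sigma=\int(\rho\,w^{1/d})^{-d}\,w\,d\sigma\ge e^{-d\lambda}.$$
Applying it also to the average that defines $\bar\rho$, we get
$$\int\frac{\bar\rho}{\rho^{d+1}}\,d\sigma=\int\frac{\bar\rho\,w^{1/d}}{(\rho\,w^{1/d})^{d+1}}\,w\,d\sigma\ge e^{\bar\lambda-(d+1)\lambda}.$$
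Let $\beta=d(d+1)/(d-1)$, and define
$$\phi(t)=\beta\,r(t)^d\lambda(t)+\int_0^t\mu(z)\big((d+1)\lambda(z)-\bar\lambda(z)\big)\,dz.$$
Since $e^y\ge1+y$ and $r(t)^d+\int_0^t\mu=1$, the left-hand side of (8) is at least $1-\phi(t)$. By Lemma 3.3,
$$\phi(t)\ge0,\qquad\text{and }K_t\text{ is an ellipsoid whenever }\phi(t)=0.\tag{11}$$

Next we combine these inequalities. Put $\Pi=Y/(\beta r^{d-1})$ and $\pi=-\Pi'$. By (9),
$$\beta r^d\pi=W+\Theta-(d-1)\kappa Y.$$
By (a), (b) and (10), $\pi$ is positive and bounded. Also $\Pi(T-)=0$; when $T=2$ this follows from (b). Hence $\Pi(t)=\int_t^T\pi$.

Because $\mu/J\le d\,a/s^2$, we have $\int_0^2\mu|\bar\lambda|\le d\int_0^2|\lambda|$. Fubini's theorem therefore applies and gives
$$\int_0^T\pi\phi=\int_0^T\lambda(t)\Big[\beta r^d\pi+(d+1)\mu\Pi-s(t)\int_t^T\frac{\mu\Pi}{J}\Big]dt.$$
Here $\mu\Pi=\gamma\kappa Y$ and $\kappa/J=a/s^2$. The bracket is thus
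$$\big(W+\Theta-(d-1)\kappa Y\big)+(d-1)\kappa Y-\Theta=W.$$
By (11) and one more application of Jensen's inequality,
$$0\le\frac{\int_0^T\pi\phi}{\int_0^TW}=\frac{\int_0^TW\lambda}{\int_0^TW}\le\int\log\big(\Lambda w^{1/d}\big)\,w\,d\sigma=-\frac1d\log Z.$$
This proves $Z\le1$.

If $Z=1$, then $\phi=0$ almost everywhere on $(0,T)$. By (11), $K_t$ is an ellipsoid along a sequence $t\to0$, so its limit $\mathcal U$ is an ellipsoid. The converse follows from (2). ∎

*Proof of Theorem 2.3.* Take $W=1$ on $[0,T]$, so that $\int_0^TW\rho=D(n,T)$. Condition (b) holds because $T<2$. It remains to check (a).

Note that $\gamma\le\kappa_0$ and $\kappa_0T\le\kappa_0T_d=1/d$. By (9), (10) and Lemma 3.1,
$$-Y'(t)\le\frac{1+\kappa_0Y(t)}{1-\kappa_0t}.$$
Integration from $t$ to $T$ gives $1+\kappa_0Y(t)\le(1-\kappa_0t)/(1-\kappa_0T)$, that is,
$$Y(t)\le\frac{T-t}{1-\kappa_0T}.$$
For $t>0$ we conclude that
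$$(d-1)\kappa(t)Y(t)<\frac{(d-1)\kappa_0T}{1-\kappa_0T}\le1.$$
Lemma 3.4 now applies. ∎

## 4 Results for Particular Problems

### 4.1 Linear constraints and random polytopes

Let $u_1,\dots,u_N$ be independent samples from $P$. For a constraint that is affine in $u$ with unit gradient $n$, the sampled maximum falls short of the true maximum in expectation by
$$E_N(n)=\mathbb E\Big[h(n)-\max_{i\le N}n^\top u_i\Big].$$
The number $2\int E_N\,d\sigma$ is the expected difference between the mean widths of $\mathcal U$ and $\mathrm{conv}\{u_1,\dots,u_N\}$. For the ball, $E_N$ is the constant $e_N=\int_0^2(1-s)^N$.

**Theorem 4.1.** *There is an integer $N_0(d)$, depending only on $d$, with the following property. For every $N\ge N_0(d)$ and every convex body $\mathcal U$ of volume $\omega_d$,*
$$(i)\quad\int E_N^{-d}\,d\sigma\le e_N^{-d},\qquad\qquad(ii)\quad\int E_N\,d\sigma\ge e_N.$$
*Equality holds in (i) exactly for ellipsoids, and in (ii) exactly for balls.*

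*Proof.* Write $\bar s=1-s$. The shortfall exceeds $D(n,t)$ with probability $\bar s(t)^N$, so
$$E_N(n)=\int_0^2\bar s(t)^N\rho(n,t)\,dt.$$
We verify the conditions of Lemma 3.4 for $T=2$ and $W=\bar s^N$.

By Lemma 3.1, $\bar s\le Cr$ with $C=C(d)$. Then (9) and (10) give $-Y'\le C\bar s^{N-1}+CY$. By Gronwall's inequality,
$$Y(t)\le Ce^{2C}\int_t^2\bar s^{N-1}.$$
The integral is at most $2\bar s(t)^{N-1}$, so (b) holds for $N\ge d+1$.

For (a), we use the log-concavity of $\bar s$ in two ways. If $t\le1$, then $\bar s(t+z)\le\bar s(t)\bar s(z)$, $\bar s(t)\ge1/2$ and $\kappa(t)\le1$. Hence
$$\kappa(t)\int_t^2\bar s^{N-1}\le2e_{N-1}W(t).$$
If $t\ge1$, then $\bar s(t+z)\le\bar s(t)\exp(-z\,a(t)/\bar s(t))$. Also $\kappa(t)\le4a(t)$, because $J(t)\le J(2)=1$ and $s(t)\ge1/2$. Hence
$$\kappa(t)\int_t^2\bar s^{N-1}\le\frac4{N-1}W(t).$$
Since $e_{N-1}\to0$, condition (a) holds for all $N$ beyond a threshold depending only on $d$. This proves (i).

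Jensen's inequality gives $\int E_N\,d\sigma\ge(\int E_N^{-d}d\sigma)^{-1/d}$, which proves (ii). Equality in (ii) requires that $\mathcal U$ be an ellipsoid with $E_N$ constant. By (2), it is then a ball. ∎

### 4.2 Large tolerances and nonconvex sets

The formula for $q_{\mathcal U}$ in Lemma 2.2 holds for every compact set of positive volume. In this generality, a routine use of rearrangement gives a weaker comparison for all $\delta$.

**Proposition 4.2.** *Every compact set $\mathcal U$ of volume $\omega_d$ satisfies $q_{\mathcal U}(\delta)\le2q_1(\delta)$ for all $\delta>0$.*

*Proof.* A minimum is at most an average, so $q_{\mathcal U}(\delta)\le P^2\{\|u-u'\|<\delta\}$. By Riesz's inequality [8, Theorem 3.7], this probability is largest when $\mathcal U=\mathcal B$.

For the ball, condition on $\theta=\max\{\|u\|,\|u'\|\}$, which has density $2d\,\theta^{2d-1}$ on $(0,1)$. The conditional probability is $q_1(\delta/\theta)$. Contracting toward a boundary point shows that $q_1(\delta/\theta)\le\theta^{-d}q_1(\delta)$. Integration over $\theta$ gives the factor $2$. ∎

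Theorem 2.4(ii) fails without any assumption on the shape. The shell example used in [10] for the mean curvature also works here. Take $\mathcal U=\{R_0\le\|u\|\le R\}$ with $R_0>0$ and $R^d-R_0^d=1$, and let $\delta<(R-R_0)/2$. A ball of radius $\delta$ centered in $\mathcal U$ meets at most one boundary sphere. If it meets the inner one, at least half of it lies in $\mathcal U$. Otherwise it shares with $\mathcal U$ at least as much volume as a ball centered on the outer sphere. Since $R>1$, both amounts exceed $\omega_dq_1(\delta)$. Thus $q_{\mathcal U}(\delta)>q_1(\delta)$.

## 5 Numerical Example

Take $d=3$, as in the simulations of [7]. Then
$$T_3=\frac12,\qquad q_1(\delta)=\frac{\delta^3(8-3\delta)}{16}\quad(0\le\delta\le2).$$
Theorem 2.4(ii) covers $\delta\le1$, which corresponds to all levels $\epsilon=q_1(\delta)\le5/16$. This includes every level in Table 1 of [7]. At these levels, no convex body of the same volume admits a smaller bound $q^{-1}(\epsilon)$ for the class of Lipschitz constraints.

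For comparison, the cube of volume $\omega_3$ has side length greater than $1.6$. For $\delta\le0.8$, it contains an octant of every ball of radius $\delta$ centered in it, and exactly one octant at a vertex. Hence $q_{\mathcal U}(\delta)=\delta^3/8$. For $\delta=0.1$ and failure probability $0.01$, the rule in Corollary 2.5 needs $9567$ samples on the ball and $36840$ on the cube.

## 6 Concluding Remarks

The function $q_1$ of Kanamori and Takeda has an extremal property. On the range of Theorem 2.4, it is the largest uniform lower bound available to any convex set of the same volume, and only the ball attains it. The reason is an affine inequality for caps. It comes from splitting the volume of the set into the volume of an Ulam floating body and the volume swept out on the way to that body.

Three questions are not settled here. We do not know whether (1) holds for every $T<2$, which would remove the restrictions on $\delta$ in Theorem 2.4. We do not know whether Theorem 4.1 holds for every $N$. Finally, the result of [10] suggests that Theorem 2.4(ii) may extend to the star-shaped sets considered in [7]. Our proof uses convexity, and for those sets we have only Proposition 4.2.

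## References

[1] D. Bucur and I. Fragalà: Rigidity for measurable sets, arXiv:2102.12389 (2021).

[2] G. Calafiore and M.C. Campi: Uncertain convex programs: randomized solutions and confidence levels, *Mathematical Programming*, **102**, 25–46 (2005).

[3] C. Dupin: *Applications de géométrie et de méchanique*, Bachelier, Paris (1822).

[4] H. Groemer: On the mean value of the volume of a random polytope in a convex set, *Archiv der Mathematik*, **25**, 86–90 (1974).

[5] M. Hartzoulaki and G. Paouris: Quermassintegrals of a random polytope in a convex body, *Archiv der Mathematik*, **80**, 430–438 (2003).

[6] H. Huang, B.A. Slomka and E.M. Werner: Ulam floating bodies, arXiv:1803.08224 (2018).

[7] T. Kanamori and A. Takeda: Worst-case violation of sampled convex programs for optimization with uncertainty, Research Report B-425, Tokyo Institute of Technology (2006).

[8] E.H. Lieb and M. Loss: *Analysis*, 2nd ed., American Mathematical Society (2001).

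[9] P. Mohajerin Esfahani, T. Sutter and J. Lygeros: Performance bounds for the scenario approach and an extension to a class of non-convex programs, *IEEE Transactions on Automatic Control*, **60**, 46–58 (2015).

[10] K. Pankrashkin and N. Popoff: Mean curvature bounds and eigenvalues of Robin Laplacians, arXiv:1407.3087 (2014).

[11] R.T. Rockafellar and S. Uryasev: Optimization of conditional value-at-risk, *Journal of Risk*, **2**, 21–41 (2000).

[12] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press (2014).

[13] R. Schneider and J.A. Wieacker: Random polytopes in a convex body, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **52**, 69–73 (1980).

[14] Z. Wang and R.M. Jungers: Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis, arXiv:2204.08733 (2022).
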